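\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amssymb, amsmath}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cthr}{C_{\mathrm{thr}}}
\newcommand{\Cg}{C_{\mathrm{grd}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title[The optimal deterministic additive bound]{The Optimal Deterministic Additive Bound\\
in Repeated Rent-or-Buy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In repeated rent-or-buy, a discrete form of dynamic TCP acknowledgment, a growing history is
billed at every call until it is cleared at a fixed price $K$. Schiavo showed that if the growth
is constant on $P$ runs, the $2$-competitive threshold rule pays at most $(2P-1)K$ more than
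the offline optimum. We give a deterministic rule that is also $2$-competitive and pays at most
$PK$ more. No deterministic rule has a smaller coefficient, even if the direction of every change
is announced. Our bound also reflects the size of the changes: $P$ can be replaced by $1+V$,
where a change of rate from $\alpha$ to $\beta$ adds $\min\{1,|\ln(\beta/\alpha)|\}$ to $V$. If the
growth is only within a factor $1+\varepsilon$ of $P$ runs, the rule pays at most
$\sqrt{1+\varepsilon}\,(\OPT+PK)$. For the threshold rule, the same analysis gives the sharp bound
$(P+P_-)K$, where $P_-$ counts the decreases. These results answer the four questions
that close Schiavo's paper.
\end{abstract}

\keywords{Online algorithms, rent-or-buy, dynamic TCP acknowledgment, additive guarantees,
competitive analysis}

\maketitle

\section{Introduction}\label{sec:intro}

Consider a session of $T$ calls, between which a history grows by nonnegative increments
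$a_1,\dots,a_{T-1}$. Each call is billed the current size of the history as \emph{rent}. For an
extra price $K>0$ the call can also \emph{reset}, which empties the history. A \emph{rule} takes
these decisions deterministically, without seeing future increments or the horizon. Its
\emph{loss} on a session $S$ is its cost minus $\OPT(S)$, the least cost with hindsight.
Schiavo \cite{schiavo} proposed this form of dynamic TCP acknowledgment \cite{dooly,kkr} as a
model for deciding when an LLM agent should summarize its context. We work in the same model,
so the increments and the price do not depend on the decisions.

\subsection*{What is known.}
The \emph{threshold rule} resets once the rent since its previous reset reaches $K$. Its
competitive ratio is $2$, the best possible without randomization
\cite{dooly}, \cite[Section~2]{schiavo}. Suppose that the increments form $P$ \emph{runs}, that is, maximal
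constant blocks. The main theorem of \cite{schiavo} states that the threshold rule pays at most
\[
 \min\{2\,\OPT(S),\ \OPT(S)+(2P-1)K\},
\]
and that $2P-1$ is sharp for this rule. The same paper determines the best deterministic loss for
$P\le2$. For $P=2$ it is attained by a \emph{drop-aware} rule, which resets at every decrease and
has an unbounded ratio. Neither rule is shown there to beat $(2P-1)K$ on all sessions with
$P\ge3$ runs.

\subsection*{Our result.}
Give a change of increment from $\alpha$ to $\beta\ne\alpha$ the \emph{size}
$\min\{1,|\ln(\beta/\alpha)|\}$, read as $1$ if $\alpha$ or $\beta$ is zero. The
\emph{variation} $V$ of a session is the total size of its changes, so $V\le P-1$.

We add one clause to the threshold rule. The \emph{guarded rule} also resets when two things
have both happened since its previous reset: the increments have fallen by more than a factor
$4$, and the optimal cost of the calls seen so far has risen by at least $K$. Write $\Cg(S)$ for
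its cost.

\begin{thm}[Main Theorem]\label{thm:main}
Let $K>0$ and $P\ge1$.
\begin{enumerate}[nosep]
\item On every session $S$ with $P$ runs of nonnegative rates and variation $V$,
\[
 \Cg(S)\ \le\ \min\{2\,\OPT(S),\ \OPT(S)+(1+V)K\}.
\]
In particular, the guarded rule is $2$-competitive and loses at most $PK$.
\item Fix a deterministic rule, a number $\eta>0$, and a direction (increase or decrease) for each of
$P-1$ changes. There is a session with exactly $P$ runs and these directions on which the
rule loses more than $(P-\eta)K$.
\end{enumerate}
\end{thm}

Thus one rule has both the best deterministic ratio and, for every $P$ at once, the best
deterministic loss. Schiavo asks whether $PK$ can be guaranteed for $P\ge3$, and whether a
loss of $2K$ on two runs is compatible with any constant ratio \cite[Section~5]{schiavo}.
Both answers are yes. The bound stays useful when the growth changes at every call. For
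$a_t=\alpha t$ with $\alpha>0$, it gives a loss of at most $(1+\ln T)K$, while $(2P-1)K=(2T-3)K$.

\subsection*{The proof.}
Each call has a fair price, the least long-run cost per call if its rate lasted forever. The
single-rate potentials of \cite{schiavo} show that the optimum pays these prices, up to $K$ in
all and a further $K$ times the size of each increase. We compare the rule with the fair prices
over whole cycles, from one reset to the next. A concavity argument shows that a threshold cycle
with nondecreasing rates never exceeds its fair price, and mild decreases cost little more.

After a steep decrease the rule should clear its old history, but an immediate reset may
violate the ratio $2$. So it waits for the optimum to rise by $K$. The key point is that a long wait
is possible only if an optimal schedule is paying the old rent too, and a short wait is covered
by the fair price. In both cases the rule is charged only for the reset.

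\subsection*{What does a change cost?}
Let $P_-$ and $P_+$ count the decreases and the increases. Following \cite{schiavo}, a rule has
\emph{prices} $(b,d,u)$ if its loss never exceeds $(b+dP_-+uP_+)K$. Table~\ref{tab:price}
gives the least prices. In particular, the sharp bound for the threshold rule under repeated
increases is $PK$ (Theorem~\ref{thm:thr}).

For growth within a factor $1+\varepsilon$ of $P$
runs, \cite[Remark~11]{schiavo} bounds the cost of that rule by
$(1+\varepsilon)(\OPT(S)+(2P-1)K)+\varepsilon K$. We remove the last term and reduce the factor to
$\sqrt{1+\varepsilon}$, and the guarded rule also reduces $2P-1$ to $P$
(Theorem~\ref{thm:approx}). This settles the other two questions of \cite[Section~5]{schiavo}.
Finally, the linear charge for small changes is necessary up to a constant factor
(Proposition~\ref{prop:small}).

\begin{table}[h]
\centering\small
\caption{Prices in units of $K$. In the last two rows, a triple is valid if and only if it is
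at least the listed one in each coordinate.}\label{tab:price}
\begin{tabular}{@{}lcccl@{}}
\toprule
 & base $b$ & decrease $d$ & increase $u$ & ratio\\
\midrule
threshold rule, bound of \cite{schiavo} & $1$ & $2$ & $2$ & $2$\\
drop-aware rule, bound of \cite{schiavo} & $1$ & $1$ & $2$ & unbounded\\
threshold rule (Thm.~\ref{thm:thr}) & $1$ & $2$ & $1$ & $2$\\
guarded rule, best among all rules (Thm.~\ref{thm:main}) & $1$ & $1$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Related work.}
The closest work is \cite{schiavo}, and we know of no later improvement of its bounds. We take
from it the potentials $W$, their monotonicity in the rate, the idea of resetting after a
decrease, and the way the lower bound leaves one increment behind before a decrease.
Lemma~\ref{lem:fair} extends \cite[Lemma~17]{schiavo} from two rates to all nondecreasing
sequences, with a different proof.

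Consulting the optimum of the input seen so far is a standard device, familiar from work
functions for metrical task systems \cite{bls}. For TCP acknowledgment, Harada, Kawase and Sumita
\cite{hks} use it to define a budget that protects a ratio $2+\varepsilon$ while a randomized
algorithm learns from experts. Their regret is measured against the experts, and our loss against
the offline optimum. In lot sizing, the barrier $2$ for online heuristics is proved in
\cite{axsater,heuvel}, and the error from partitioning the horizon is bounded by setup costs in
\cite{bmy}. Recent work treats randomized acknowledgment with worst-case constraints \cite{basiak},
general delay costs \cite{bhore}, and break-even rules for context edits under prefix caching
\cite{sweep}.

Section~\ref{sec:model} fixes the notation. Sections~\ref{sec:upper}
and~\ref{sec:sharp} prove the two parts of Theorem~\ref{thm:main}, and
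Section~\ref{sec:change} contains the remaining results.

\subsection*{Disclosure}
This paper was written by a large language model.

\section{Model and classical facts}\label{sec:model}

\begin{defn}[Session]
A \textbf{session} of horizon $T\ge2$ is a sequence $S=(a_1,\dots,a_{T-1})$ of nonnegative reals.
The \textbf{rate} of call $t\ge2$ is $\rho_t=a_{t-1}$. A \textbf{run} is a maximal block of
consecutive calls of equal rate. We write $V_+(S)$ and $V_-(S)$ for the total size of the
increases and of the decreases, so that $V=V_++V_-$ and $V_\pm\le P_\pm$.
\end{defn}

\begin{defn}[Schedule, cost and rule]
A \textbf{schedule} is a vector $r\in\{0,1\}^T$, and it resets at call $t$ if $r_t=1$. Its
\textbf{rent} $h_t$ at call $t$ and its \textbf{carry} $o_t$ after call $t$ are given by
\[
 h_1=o_1=0,\qquad h_t=o_{t-1}+\rho_t,\qquad o_t=(1-r_t)h_t .
\]
Its \textbf{cost} is $\sum_t(h_t+r_tK)$. A \textbf{rule} chooses $r_t$ as a function of
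the sequence $(\rho_2,\dots,\rho_t)$.
\end{defn}

This is the cost $C$ of \cite{schiavo}, the only one considered here. For $1\le s\le t\le T$, let
$(s,t]$ denote the calls $s+1,\dots,t$, and put
\[
 H(s,t)=\sum_{u\in(s,t]}\rho_u,\qquad A(s,t)=\sum_{u\in(s,t]}(t-u)\rho_u,\qquad
 R(s,t)=A(s,t)+H(s,t).
\]
A schedule that has carry $o$ after call $s$, and does not reset strictly between $s$ and $t$, pays
rent $(t-s)o+R(s,t)$ on $(s,t]$. Note that $A(s,t)=R(s,t-1)$ for $t>s$.

Let $O_t$ be the least cost of a schedule for the first $t$ calls, so $O_1=0$ and
$O_T=\OPT(S)$. The recursion of Wagner and Whitin \cite{ww},
\[
 O_t=\min\Bigl\{R(1,t),\ \min_{1<s<t}\bigl(O_s+K+R(s,t)\bigr)\Bigr\},
\]
computes $O_t$ at call $t$ with a number of operations linear in $t$.

\begin{lem}\label{lem:opt}
Let $1\le s<t\le T$.
\begin{enumerate}[nosep]
\item $O_t\ge O_s+H(s,t)+\min\{K,A(s,t)\}$.
\item If $O_{t-1}<O_s+K$, then some schedule for the first $s$ calls has a cost $C$ and a final
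carry $o$ with $O_t\ge C+(t-s-1)o+R(s,t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Any schedule pays at least $O_s$ on the first $s$ calls. On $(s,t]$ it pays at least
$K+H(s,t)$ if it resets there, and at least $R(s,t)$ otherwise.

(2) An optimal schedule for the first $t-1$ calls has no reset in $(s,t-1]$, since it costs less
than $O_s+K$. If $C$ and $o$ are its cost and carry after call $s$, then
$O_{t-1}=C+(t-s-1)o+A(s,t)$. It remains to check that $O_t\ge O_{t-1}+H(s,t)$. A schedule with a
reset in $(s,t]$ costs at least $O_s+K+H(s,t)>O_{t-1}+H(s,t)$. A schedule without one pays at least
$O_{t-1}$ before call $t$ and at least $H(s,t)$ at call $t$.
\end{proof}

We turn to the single-rate problem. For $k,x\ge0$ let
\[
 \lambda(k,x)=\inf_{n\in\{1,2,\dots\}}\Bigl(\frac kn+\frac{x(n-1)}2\Bigr),\qquad
 \lambda(x)=\lambda(K,x).
\]
The \textbf{fair price} of a call of rate $x$ is $x+\lambda(x)$, which is $f^*_x$ in
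\cite{schiavo}. As an infimum of linear forms with nonnegative coefficients, $\lambda(k,x)$ is
nondecreasing, positively homogeneous and superadditive in $(k,x)$. Term $n+1$ minus term $n$
equals $\frac x2-\frac k{n(n+1)}$, so
\begin{equation}\label{eq:period}
 \text{the infimum is attained at $n$ whenever}\quad
 \frac{xn(n-1)}2\le k\le\frac{xn(n+1)}2 .
\end{equation}
Let $I_n$ be the interval of those $x>0$ that satisfy these inequalities with $k=K$. The
intervals $I_1,I_2,\dots$ cover $(0,\infty)$, and consecutive ones share an endpoint. For $x>0$ let
$L_x$ be the least $n$ with $xn(n+1)/2\ge K$. Then $x\in I_{L_x}$, and $L_x$ is nonincreasing in $x$.

\begin{lem}\label{lem:lambda}
The following hold.
\begin{enumerate}[nosep]
\item If $x\in I_n$, then $x(n-1)\le\lambda(x)\le xn$.
\item $\lambda(\theta x)\ge\sqrt\theta\,\lambda(x)$ for $x\ge0$ and $0\le\theta\le1$. In particular
$\lambda(x)\ge\sqrt{Kx}$ for $0\le x\le K$.
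\end{enumerate}
\end{lem}

\begin{proof}
On $I_n$ we have $\lambda(x)=K/n+x(n-1)/2$ and $x(n-1)/2\le K/n\le x(n+1)/2$, which gives~(1).
It follows that $2x\lambda'(x)=x(n-1)\le\lambda(x)$ inside each $I_n$. So $\lambda(x)/\sqrt x$ is
nonincreasing on $(0,\infty)$. Together with $\lambda(K)=K$, this gives~(2).
\end{proof}

For $x>0$ and $o\ge0$, the potential of \cite[Section~3]{schiavo} is
\[
 W_x(o)=\min_{j\in\{0,1,\dots\}}Y_j(x,o),\qquad
 Y_j(x,o)=K+jo+\frac{xj(j-1)}2-j\lambda(x).
\]
We extend it to $x=0$ by $W_0(0)=0$ and $W_0(o)=K$ for $o>0$. For $x>0$ the next lemma is
contained in \cite[Lemma~7]{schiavo}.

\begin{lem}\label{lem:W}
Let $x,o\ge0$.
\begin{enumerate}[nosep]
\item $W_x$ is nondecreasing with values in $[0,K]$, and $W_x(0)=0$. If $x>0$, then $W_x(o)\le L_x\,o$.
\item $\lambda(x)+W_x(o)\le o+W_x(o+x)$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $x=0$ is immediate, as $\lambda(0)=0$. Let $x>0$. Each $Y_j$ is nondecreasing in $o$.
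Also $Y_0=K$, and $Y_j\ge jo$ for $j\ge1$, with equality at $j=L_x$. This proves~(1). For~(2),
minimize the identity $\lambda(x)+Y_{j+1}(x,o)=o+Y_j(x,o+x)$ over $j\ge0$.
\end{proof}

\section{The upper bound}\label{sec:upper}

This section proves Theorem~\ref{thm:main} point~(1). Say that $(s,t]$ contains a \textbf{drop}
if $\rho_v<\rho_u/4$ for some $s<u<v\le t$. The calls $u$ and $v$ need not be adjacent.

\begin{defn}[Guarded rule]\label{def:guard}
The \textbf{guarded rule} does not reset at call $1$. At a call $t\ge2$, let $s$ be the call of its
latest reset, or $s=1$ if there is none. It resets if and only if
\begin{enumerate}[nosep,label=(\alph*)]
\item $R(s,t)\ge K$, or
\item $(s,t]$ contains a drop and $O_t\ge O_s+K$.
\end{enumerate}
The \textbf{threshold rule}, whose cost we denote by $\Cthr(S)$, uses (a) alone.
\end{defn}

The resets of either rule cut the calls $2,\dots,T$ into nonempty \textbf{cycles} $(s,t]$, each
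ending at a reset or at $T$. For a fixed cycle we abbreviate $H(s,t),A(s,t),R(s,t)$ to $H,A,R$,
and $r_t$ is the decision of the rule at its last call. Since (a) did not hold earlier in the cycle,
$A<K$. The cost of the cycle is
\[
 X=r_tK+R=r_tK+A+H .
\]

\begin{prop}\label{prop:two}
$\Cg(S)\le2\,\OPT(S)$ for every session $S$.
\end{prop}

\begin{proof}
On each cycle, $A<K$ and Lemma~\ref{lem:opt} point~(1) give $R\le O_t-O_s$. If $r_t=1$, then
$K\le O_t-O_s$, by this inequality under (a) and by definition under (b). So $X\le2(O_t-O_s)$,
and we sum over the cycles.
\end{proof}

The additive bound needs two facts about varying rates. The first measures how far a change
moves the potential. For positive rates its left inequality is \cite[Lemma~14]{schiavo}.

\begin{lem}\label{lem:change}
Let $0\le\alpha<\beta$, and let $\ell$ be the size of a change from $\alpha$ to $\beta$. Then
$0\le W_\alpha(o)-W_\beta(o)\le\ell K$ for all $o\ge0$.
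\end{lem}

\begin{proof}
Lemma~\ref{lem:W} point~(1) gives the upper bound $K$, and it settles the case $\alpha=0$. Let
$x\in I_n$. For $j\ge n$ we have $Y_{j+1}-Y_j=o+jx-\lambda(x)\ge0$ by Lemma~\ref{lem:lambda}
point~(1). So on $I_n$ the function $x\mapsto W_x(o)$ is the minimum of $Y_0,\dots,Y_n$. There
$Y_j$ is affine in $x$ with slope $-j(n-j)/2$, and
\[
 0\le\frac{j(n-j)}2\le\frac{n(n-1)}2\le\frac Kx\qquad(0\le j\le n).
\]
Thus $x\mapsto W_x(o)$ is continuous and piecewise affine on $(0,\infty)$, with derivative in
$[-K/x,0]$. Integrate from $\alpha$ to $\beta$.
\end{proof}

The second implies that a threshold cycle with nondecreasing rates costs no more than the
fair prices of its calls.

\begin{lem}\label{lem:fair}
Let $0\le\sigma_1\le\dots\le\sigma_n$, and put $A_\sigma=\sum_u(n-u)\sigma_u$ and
$R_\sigma=A_\sigma+\sum_u\sigma_u$. For every $k\ge0$,
\[
 \sum_{u=1}^n\lambda(k,\sigma_u)\ \ge\ \min\{k,R_\sigma\}+\min\{k,A_\sigma\}.
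\]
\end{lem}

\begin{proof}
If $A_\sigma>k$, multiply $\sigma$ by $k/A_\sigma$. If $R_\sigma<k$, replace $k$ by $R_\sigma$.
Neither operation changes the right side or raises the left side. We may therefore assume that
$k=A_\sigma+\theta\sum_u\sigma_u$ with $\theta\in[0,1]$, and the right side is $k+A_\sigma$.

We split $\sigma$ into constant layers and share $k$ among them. Put $\sigma_0=0$ and, for
$1\le j\le n$,
\[
 d_j=\sigma_{n+1-j}-\sigma_{n-j}\ge0,\qquad k_j=\frac{j(j-1)}2+\theta j .
\]
Layer $j$ has height $d_j$ and covers the last $j$ positions, so
\[
 \sigma_u=\sum_{j>n-u}d_j,\qquad A_\sigma=\sum_jd_j\frac{j(j-1)}2,\qquad k=\sum_jd_jk_j .
\]
Monotonicity, superadditivity and homogeneity give
$\lambda(k,\sigma_u)\ge\sum_{j>n-u}d_j\lambda(k_j,1)$. By \eqref{eq:period},
$j\lambda(k_j,1)=k_j+j(j-1)/2$. Each $j$ occurs for exactly $j$ values of $u$, hence
\[
 \sum_u\lambda(k,\sigma_u)\ge\sum_jd_j\,j\lambda(k_j,1)=k+A_\sigma.\qedhere
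\]
\end{proof}

To cover approximate runs at the same time, we measure the changes on a \textbf{reference
session} $Q$ of horizon $T$. Fix $c\ge1$, and assume that the rates $x_t$ of $Q$ satisfy
\begin{equation}\label{eq:ref}
 x_t\le\rho_t\le c^2x_t\qquad(2\le t\le T).
\end{equation}
Theorem~\ref{thm:main} needs only $Q=S$ and $c=1$. Costs, carries, cycles and drops always refer
to $S$. Put $x_1=x_2$ and
\[
 \Phi_t=\min_{r\in\{0,1\}^t}\Bigl(\sum_{u\le t}(h_u+r_uK)+W_{x_t}(o_t)\Bigr).
\]
By Lemma~\ref{lem:W} point~(1), $\Phi_1=0$ and $O_t\le\Phi_t\le O_t+K$.

For a cycle $(s,t]$, let $\nu_+$ and $\nu_-$ be the total sizes of the increases and of the decreases
among the steps from $x_{u-1}$ to $x_u$ with $u\in(s,t]$. Define
\[
 F=\sum_{u\in(s,t]}\lambda(x_u),\qquad G=\Phi_t-\Phi_s+\nu_+K .
\]
Each step belongs to exactly one cycle, so
\begin{equation}\label{eq:sum}
 \sum_{\text{cycles}}G\le\OPT(S)+\bigl(1+V_+(Q)\bigr)K,\qquad
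 \sum_{\text{cycles}}\nu_-=V_-(Q).
\end{equation}

\begin{lem}\label{lem:G}
On every cycle, $G\ge H+F$.
\end{lem}

\begin{proof}
Let $u\in(s,t]$, take a schedule that attains $\Phi_u$, and let $o$ be its carry after call $u-1$.
The cost of call $u$ plus $W_{x_u}$ of the new carry equals $o+\rho_u+K$ if the schedule resets, and
$o+\rho_u+W_{x_u}(o+\rho_u)$ otherwise. By Lemma~\ref{lem:W} and $\rho_u\ge x_u$, both are at least
\[
 \rho_u+o+W_{x_u}(o+x_u)\ \ge\ \rho_u+\lambda(x_u)+W_{x_u}(o).
\]
By Lemma~\ref{lem:change}, $W_{x_u}(o)\ge W_{x_{u-1}}(o)-\ell_uK$, where $\ell_u$ is the size of the
step if $x_u>x_{u-1}$, and $0$ otherwise. Therefore
$\Phi_u\ge\Phi_{u-1}+\rho_u+\lambda(x_u)-\ell_uK$. Sum over $u$.
\end{proof}

Let $\kappa$ be the largest number in $[0,1]$ such that $x_v\ge\kappa x_u$ whenever $s<u\le v\le t$.
If $\nu_-<1$, then each decrease in the cycle has a size $\ell<1$ and multiplies the rate by exactly
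$e^{-\ell}$. Consequently
\begin{equation}\label{eq:kappa}
 \nu_-<1\quad\Longrightarrow\quad\kappa\ge e^{-\nu_-}\ \text{ and }\ 2(1-\sqrt\kappa)\le\nu_- .
\end{equation}

\begin{lem}\label{lem:cycle}
The following hold.
\begin{enumerate}[nosep]
\item A cycle of the threshold rule has $X\le c\,(G+2\nu_-K)$.
\item A cycle of the guarded rule without a drop has $X\le c\,(G+\nu_-K)$.
\item A cycle of the guarded rule with a drop has $X\le c\,(G+K)$ and $\kappa<c^2/4$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) and (2). In both cases $r_t=1$ implies $R\ge K$. For $v\in(s,t]$ put
$\sigma_v=c^2\max_{s<u\le v}x_u$. This sequence is nondecreasing, and it satisfies
$\sigma_v\ge\rho_v$ and $x_v\ge(\kappa/c^2)\sigma_v$. Lemma~\ref{lem:lambda} point~(2) and
Lemma~\ref{lem:fair} give
\[
 cF\ \ge\ \sqrt\kappa\sum_v\lambda(\sigma_v)\ \ge\
 \sqrt\kappa\,\bigl(\min\{K,R\}+\min\{K,A\}\bigr)\ \ge\ \sqrt\kappa\,(r_tK+A).
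\]
As $r_tK+A<2K$, Lemma~\ref{lem:G} yields
\[
 X\le H+cF+2(1-\sqrt\kappa)K\le cG+2(1-\sqrt\kappa)K .
\]
If $\nu_-<1$, both claims follow from \eqref{eq:kappa}. Let $\nu_-\ge1$. Then (1) is immediate.
For~(2), the absence of a drop gives $x_v\ge\rho_v/c^2\ge\rho_u/(4c^2)\ge x_u/(4c^2)$ for
$s<u\le v\le t$. So $\kappa\ge1/(4c^2)$, and $2(1-\sqrt\kappa)\le2-1/c\le c\le c\nu_-$.

\smallskip
(3) A drop at $u<v$ gives $\kappa x_u\le x_v\le\rho_v<\rho_u/4\le c^2x_u/4$. Hence $x_u>0$ and
$\kappa<c^2/4$. Put $n=t-s$ and $M=\max_{u\in(s,t]}x_u>0$. At least one of three cases occurs.

\smallskip
\noindent\emph{Case 1: $(s,t-1]$ contains no drop.}
For $s<u<v<t$ we have $2\sqrt{\rho_u\rho_v}\ge\rho_u$, so
\[
 \Bigl(\sum_{s<u<t}\sqrt{\rho_u}\Bigr)^2\ \ge\ \sum_{s<u<t}(t-u)\rho_u=A .
\]
Each of these rates is at most $A<K$. By Lemma~\ref{lem:lambda} point~(2),
$c\lambda(x_u)\ge\lambda(\rho_u)\ge\sqrt{K\rho_u}$ for $s<u<t$. Thus $cF\ge\sqrt{KA}\ge A$, and
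$X\le K+cF+H\le c\,(G+K)$ by Lemma~\ref{lem:G}.

\smallskip
\noindent\emph{Case 2: $n\le L_M$.}
For each $u\in(s,t]$ with $x_u>0$ we have $n\le L_{x_u}$, so $(n-1)x_u\le\lambda(x_u)$ by
Lemma~\ref{lem:lambda} point~(1). Hence $A\le c^2(n-1)\sum_ux_u\le c^2F$. Since also $A<K$,
\[
 K+A=K+\Bigl(1-\frac1c\Bigr)A+\frac Ac\le\Bigl(2-\frac1c\Bigr)K+cF\le cK+cF .
\]
Add $H$ and apply Lemma~\ref{lem:G}.

\smallskip
\noindent\emph{Case 3: $(s,t-1]$ contains a drop and $n-1\ge L_M$.}
The rule did not reset at call $t-1$, so $O_{t-1}<O_s+K$. Take $C$ and $o$ from
Lemma~\ref{lem:opt} point~(2). Apply Lemma~\ref{lem:change} to the steps from call $s$ to a call
where $x_u=M$, and then Lemma~\ref{lem:W} point~(1). This gives
\[
 W_{x_s}(o)\le W_M(o)+\nu_+K\le(n-1)o+\nu_+K .
\]
Therefore
\[
 \Phi_s\le C+W_{x_s}(o)\le C+(n-1)o+\nu_+K\le O_t-R+\nu_+K\le\Phi_t-R+\nu_+K .
\]
So $R\le G$, and $X\le K+G\le c\,(G+K)$.
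\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} point~(1)]
Suppose that $c^2\le4/e$. A cycle with a drop then has $\kappa<1/e$, so $\nu_-\ge1$ by
\eqref{eq:kappa}. By Lemma~\ref{lem:cycle} points~(2) and~(3), every cycle of the guarded rule
satisfies $X\le c\,(G+\nu_-K)$. Summing with \eqref{eq:sum},
\begin{equation}\label{eq:V}
 \Cg(S)\le c\,\bigl(\OPT(S)+(1+V(Q))K\bigr).
\end{equation}
Take $Q=S$ and $c=1$. The factor $2$ is Proposition~\ref{prop:two}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

To prove Theorem~\ref{thm:main} point~(2), we make the rule waste one reset in each run. As in
ski rental \cite{snoopy}, the adversary moves on as soon as the rule has bought. If the next
run is much faster, it is also so short that the comparator can keep its old history almost for
free. If it is much slower, we first append one more increment, as in
\cite[Section~4]{schiavo}, and both sides then need one more reset.

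\begin{proof}[Proof of Theorem~\ref{thm:main} point~(2)]
By scaling, let $K=1$. For $\delta\in(0,1)$ put $\alpha_1=\delta$. Let
$\alpha_{i+1}=\alpha_i^3$ if change $i$ is to be a decrease, and $\alpha_{i+1}=\alpha_i^{1/3}$
otherwise. All these rates tend to $0$ with $\delta$. Implied constants below depend only on $P$.

We build the session call by call while simulating the rule. Run $i$ has rate $\alpha_i$ and
consists of up to three consecutive parts.
\begin{itemize}[nosep]
\item The \emph{opening} is present if the rule enters the run with positive carry. It ends with
the first reset of the rule in the run.
\item The \emph{body} is always present, and ends with the next reset of the rule.
\item The \emph{tail} is a single call, present if the run is followed by a decrease.
\end{itemize}
The rule starts each body with carry $0$. Run $i$ has an opening exactly when run $i-1$ has a tail at
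which the rule does not reset. In that case the rule enters with carry
$\alpha_{i-1}=\alpha_i^{1/3}$.

We first dispose of rules that wait too long. Suppose that an opening lasts
$\lceil(P+1)/\alpha_{i-1}\rceil$ calls without a reset. Then adding a reset to the rule's
schedule at the preceding tail saves at least $P+1$ in rent. Suppose instead that a body lasts $2m$
calls without a reset, where $m=\lceil\sqrt{(P+1)/\alpha_i}\,\rceil$. Then adding a reset at its
$m$-th call saves at least $m^2\alpha_i\ge P+1$. In either event we end the run and give each
remaining run one call. An added reset costs $1$ and raises no rent, so the rule loses at least $P$.

Assume that neither event occurs. The opening of run $i$ then has $O(\alpha_i^{-1/3})$ calls. The whole
run has $O(\alpha_i^{-1/2})$ calls, and its increments total $O(\alpha_i^{1/2})$. The rule resets
once in each body. It also resets once for each decrease, either at the tail or at the end of the
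following opening. Let $r$ be the schedule that resets exactly at the tails. It makes at least $P$
fewer resets than the rule.

It remains to compare the rents. The schedule $r$ has carry $0$ on entering run $1$ or a run that
follows a decrease. By induction on $i$, its rents in run $i$ are $O(\alpha_i^{1/2})$ each, since
after an increase it enters with carry $O(\alpha_{i-1}^{1/2})=O(\alpha_i^{3/2})$. An opening adds
$O(\alpha_i^{2/3})$ to its carry, so in all cases $r$ starts the body with carry
$O(\alpha_i^{2/3})$. This gives the following totals for run $i$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}ll@{}}
\toprule
Part & Rent paid by $r$\\
\midrule
Opening & $O(\alpha_i^{2/3})\cdot O(\alpha_i^{-1/3})=O(\alpha_i^{1/3})$\\
Body & the rule's rent, plus $O(\alpha_i^{2/3})\cdot O(\alpha_i^{-1/2})=O(\alpha_i^{1/6})$\\
Tail & $O(\alpha_i^{1/2})$\\
\bottomrule
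\end{tabular}
\end{center}
Let $B\ge0$ be the total rent that the rule pays on the openings. Its loss is at least
\begin{equation}\label{eq:lower}
 P+B-O\bigl(\max_i\alpha_i^{1/6}\bigr),
\end{equation}
which exceeds $P-\eta$ when $\delta$ is small.
\end{proof}

Taking $P=1$, and then long sequences of changes in one direction, shows that the prices of every
rule satisfy $b,d,u\ge1$. The guarded rule attains all three values.

\section{What does a change cost?}\label{sec:change}

The same lemmas determine the prices of the threshold rule and handle approximate runs.
We then show that small changes are not free.

\subsection{The threshold rule: only decreases cost double}

\begin{thm}\label{thm:thr}
On every session the threshold rule loses at most
\[
 (1+V_++2V_-)K\ \le\ (P+P_-)K .
\]
For every prescribed sequence of directions and every $\eta>0$, it loses more than
$(P+P_--\eta)K$ on some session with these directions.
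\end{thm}

\begin{proof}
For the upper bound, sum Lemma~\ref{lem:cycle} point~(1) with $Q=S$ and $c=1$, using
\eqref{eq:sum}. For the lower bound, use the session of Section~\ref{sec:sharp}, with $K=1$. The
threshold rule never pays rent $P+1$ without resetting, so no run is cut short. A tail directly
follows a reset and has rent $\alpha_i<1$, so the rule does not reset there. Each decrease is
therefore followed by an opening, on which the rule pays rent at least $1-\alpha_i$. So
$B\ge P_-(1-\max_i\alpha_i)$ in \eqref{eq:lower}, and we let $\delta\to0$.
\end{proof}

\subsection{Approximate runs}

\begin{thm}\label{thm:approx}
Let $\varepsilon\ge0$, let $Q=(q_t)$ be a session with $P$ runs, and let $S$ have the same horizon
and increments $q_t\le a_t\le(1+\varepsilon)q_t$. Then
\begin{align*}
 \Cg(S)&\le\sqrt{1+\varepsilon}\,\bigl(\OPT(S)+PK\bigr),\\
 \Cthr(S)&\le\sqrt{1+\varepsilon}\,\bigl(\OPT(S)+(1+V_+(Q)+2V_-(Q))K\bigr).
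\end{align*}
If $1+\varepsilon\le4/e$, then $P$ can be replaced by $1+V(Q)$ in the first bound.
\end{thm}

\begin{proof}
Condition \eqref{eq:ref} holds with $c=\sqrt{1+\varepsilon}$. The second bound follows from
Lemma~\ref{lem:cycle} point~(1) and \eqref{eq:sum}, and the last assertion is \eqref{eq:V}.

If $c\ge2$, the first bound follows from Proposition~\ref{prop:two}. Let $c<2$. For a cycle of the
guarded rule, let $p\ge\nu_-$ be the number of decreases of $Q$ among its steps. A cycle with a drop
has $\kappa<c^2/4<1$, so $p\ge1$. By Lemma~\ref{lem:cycle} points~(2) and~(3), every cycle has
$X\le c\,(G+pK)$. Sum with \eqref{eq:sum} and use $1+V_+(Q)+P_-(Q)\le P$.
\end{proof}

\subsection{Small changes: a linear price}

The sessions of Section~\ref{sec:sharp} have very large changes. If a session has at most $2N$
runs and consecutive rates differ by a factor of at most $1+\delta$, Theorem~\ref{thm:main} bounds
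the loss by $(1+2N\delta)K$. The term $N\delta K$ has the right order.

\begin{prop}\label{prop:small}
Let $0<\delta\le\frac12$, and let $N\ge1$ be an integer. Every deterministic rule loses at least
$N\delta K/4$ on some session with at most $2N$ runs, each of rate $K/2$ or $(1+\delta)K/2$.
\end{prop}

\begin{proof}
Let $K=1$. Use rate $(1+\delta)/2$ at call $2$ and at each call that directly follows a reset of
the rule, and rate $1/2$ at all other calls. Stop at the $N$-th reset after call $1$. There are at
most $2N$ runs. If the rule never makes that many resets, stop after $2m$ consecutive calls without
one. Adding a reset at the $m$-th of them saves at least $m^2/2-1$, which suffices for large $m$.

Otherwise the calls $2,\dots,T$ form $N$ cycles, each ending with a reset of the rule. A cycle of
$n$ calls has $H=(n+\delta)/2$, and the rule pays
\[
 H+1+\frac{n(n-1)}4+\frac{\delta(n-1)}2
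\]
on it. Consider the schedule that resets at all even calls and the one that resets at all odd calls
$t\ge3$. Together they pay, for each $t\ge2$, one reset price and at most three times the increment
$\rho_t$. So $\OPT(S)\le\sum_{t\ge2}(1+3\rho_t)/2$, and the cycle contributes $H+(3n+\delta)/4$ to
this sum. The rule's cost on the cycle exceeds this contribution by
\[
 \frac{(n-2)^2+\delta(2n-3)}4\ \ge\ \frac\delta4,
\]
where the case $n=1$ uses $\delta\le\frac12$. Sum over the $N$ cycles.
\end{proof}

Three questions are left open. Our lower bounds concern deterministic rules, and we do not know the
best expected loss of a randomized rule on $P$ runs. We have not determined the exact price of a
small change. Finally, the guarded rule computes the optimum of every prefix, and we do not know
whether a rule that stores only a bounded number of quantities can have both of its guarantees.

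\begin{thebibliography}{99}

\bibitem{axsater}
S.~Axs\"ater. Performance bounds for lot sizing heuristics.
\emph{Management Science} 31(5), 1985.

\bibitem{basiak}
M.~Basiak, M.~Bienkowski, Y.~Shin and A.~Tatarczuk. Pure tail constraints for online problems.
arXiv:2609.35337, 2026.

\bibitem{bhore}
S.~Bhore, M.~Paw{\l}owski and S.~W. Umboh. Online TCP acknowledgment under general delays.
arXiv:2604.13428, 2026.

\bibitem{bmy}
G.~R. Bitran, T.~L. Magnanti and H.~H. Yanasse. Approximation methods for the uncapacitated dynamic
lot size problem. \emph{Management Science} 30(9), 1984.

\bibitem{bls}
A.~Borodin, N.~Linial and M.~E. Saks. An optimal on-line algorithm for metrical task system.
\emph{Journal of the ACM} 39(4), 1992.

\bibitem{dooly}
D.~R. Dooly, S.~A. Goldman and S.~D. Scott. On-line analysis of the TCP acknowledgment delay problem.
\emph{Journal of the ACM} 48(2), 2001.

\bibitem{hks}
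T.~Harada, Y.~Kawase and H.~Sumita. Simultaneous competitive and regret guarantees for TCP
acknowledgment. arXiv:2610.13571, 2026.

\bibitem{heuvel}
W.~van den Heuvel and A.~P.~M. Wagelmans. Worst-case analysis for a general class of online
lot-sizing heuristics. \emph{Operations Research} 58(1), 2010.

\bibitem{kkr}
A.~R. Karlin, C.~Kenyon and D.~Randall. Dynamic TCP acknowledgment and other stories about
$e/(e-1)$. \emph{Algorithmica} 36(3), 2003.

\bibitem{snoopy}
A.~R. Karlin, M.~S. Manasse, L.~Rudolph and D.~D. Sleator. Competitive snoopy caching.
\emph{Algorithmica} 3, 1988.

\bibitem{sweep}
\emph{Mark now, sweep later: scheduling context edits under prefix caching in LLM agents.}
arXiv:2612.28038, 2026.

\bibitem{schiavo}
V.~Schiavo. A sharp additive bound for the threshold rule in repeated rent-or-buy.
arXiv:2611.06955, 2026.

\bibitem{ww}
H.~M. Wagner and T.~M. Whitin. Dynamic version of the economic lot size model.
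\emph{Management Science} 5(1), 1958.

\end{thebibliography}

\end{document}
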